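# Nearly optimal extended formulations for every instance of stochastic uncapacitated lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every instance of stochastic uncapacitated lot-sizing on a scenario tree with $n$ nodes, the minimum size of an extended formulation of the closed convex hull is determined up to a factor $O(\log^2 n)$, and up to a constant factor when the number of periods is fixed. The upper bound comes from an explicit integral formulation of size $O(n^2)$, which improves the $O(n^3)$ formulation of Zhao and Guan. On every tree with $m\ge1$ non-leaf nodes, the worst-case minimum size over all demands is $\Theta(mn)$. The quadratic upper bound also holds with backlogging, and so does the $\Theta(mn)$ result if backlogs must be cleared at the leaves.

*Keywords:* Stochastic programming; Lot-sizing; Extended formulation; Extension complexity

## 1. Introduction

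In the lot-sizing problem, a producer schedules setups and production quantities to meet demands at least cost. The deterministic uncapacitated case has a dynamic programming algorithm [15], a convex hull description in the original variables [2], and extended formulations of quadratic size [5,12].

In the stochastic version [10], demands and costs are revealed along a scenario tree with node set $\mathcal V$ and root $1$. The tree has $n$ nodes, $m$ non-leaf nodes and $T$ periods. Node $i$ has parent $i^-$, descendant set $\mathcal V(i)$ and demand $d_i\ge0$. Each node counts as its own ancestor and descendant, and $1^-=0$ is a dummy node. With production $x_i$, setup $y_i$, inventory $s_i$ and $s_0=0$, the stochastic uncapacitated lot-sizing problem (SULS) is

$$\min\ \sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i+h_is_i)$$

$$\text{s.t. } s_{i^-}+x_i=d_i+s_i,\quad x_i,s_i\ge0,\qquad i\in\mathcal V,\tag{1}$$

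$$y_i\in\{0,1\},\quad x_i=0\text{ if }y_i=0,\qquad i\in\mathcal V.\tag{2}$$

For nonnegative costs, (2) gives the same optimum as the usual constraint $x_i\le My_i$ with $M$ large. Since $x$ determines $s$, we call a feasible pair $(x,y)$ a *plan*. Let $P$ be the closed convex hull of the plans. Its *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image.

Valid inequalities for $P$ are studied in [4,10], and the two-period case in [9]. Reformulations are given in [1] and, for deterministic demands with Wagner–Whitin costs, in [18]. For general SULS, Zhao and Guan [17] obtain an integral extended formulation by dualizing the recursion of [11], and they also treat backlogging. Their SULS formulation has a nonnegative variable for each admissible combination of a node, an entering inventory and a leaving inventory. This gives $\Theta(n^3)$ variables on a path with positive demands, and $\Theta(n^2)$ on a two-period tree with distinct demands. An $O(n^2)$ algorithm is known [8], so a quadratic formulation is natural to expect. However, we know of no published result that determines how large a formulation of SULS must be.

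In this paper, we answer that question for each instance, up to the factors below. Let $D_i$ be the total demand on the path from the root to $i$, and define

$$H_i=\max_{k\in\mathcal V(i)}D_k,\qquad q_i=\big|\{D_k:k\in\mathcal V\}\cap[D_i,H_i]\big|,\qquad W=\sum_{i\in\mathcal V}q_i .$$

For every tree with $n\ge2$ and all nonnegative demands, Theorems 1, 2 and 4 give

$$\frac{W}{\min\{2128(1+\log n)^2,\ 2T^2\}}\ \le\ \operatorname{xc}(P)\ \le\ 4W\ \le\ 2n(n+1).$$

Logarithms are to base 2, and the constants are not optimized. Our formulation saves a factor of order $n$ over [17] in both examples above. Theorem 3 extends it to backlogging. Theorem 5 shows that the worst case over demands is $\Theta(mn)$ on every tree with $n\ge2$, so the quadratic order cannot be reduced.

## 2. Extended formulation for SULS

We begin with the production levels that matter at a node. We then state the formulation, interpret its variables, and prove that it is integral.

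**Production levels:** Let $X_i$ be the total production on the path from the root to $i$, with $X_0=D_0=0$. Constraints (1) say that $X_i\ge\max\{X_{i^-},D_i\}$. Let $0=v_0<v_1<\cdots$ be the distinct numbers among $0$ and the $D_i$. Define $\lambda_i,\mu_i$ by $v_{\lambda_i}=D_i$ and $v_{\mu_i}=H_i$. Then $q_i=\mu_i-\lambda_i+1$, and the interval $[\lambda_i,\mu_i]$ of a non-root node is contained in that of its parent.

**The formulation:** We use variables $z_{it},u_{it},F_{it}$ for $i\in\mathcal V$ and $\lambda_i\le t\le\mu_i$. For the dummy node, we fix $z_{00}=1$, $z_{0t}=0$ for $t\ge1$, and $F_{0t}=0$ for all $t$. For $j\in\{i,i^-\}$, abbreviate

$$\pi^i_{jt}=z_{jt}-z_{j,t+1}\quad(\lambda_i\le t<\mu_i),\qquad \pi^i_{j\mu_i}=z_{j\mu_i}.$$

The formulation, denoted SULS-E, has the following constraints for each $i\in\mathcal V$:

$$z_{i\lambda_i}=1,\qquad z_{it}\ge z_{i^-t}\quad(\lambda_i<t\le\mu_i),\tag{3}$$

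$$0\le u_{it}\le\pi^i_{it},\qquad u_{it}\le\pi^i_{i^-t}\quad(\lambda_i\le t\le\mu_i),\tag{4}$$

$$y_i=1-\sum_{t=\lambda_i}^{\mu_i}u_{it},\tag{5}$$

$$F_{i\lambda_i}=v_{\lambda_i},\qquad F_{it}=F_{i,t-1}+(v_t-v_{t-1})z_{it}\quad(\lambda_i<t\le\mu_i),\tag{6}$$

$$x_i\ge F_{i\mu_i}-F_{i^-\mu_i}.\tag{7}$$

Here $z_{it}$ indicates that cumulative production has reached $v_t$ at node $i$, and $F_{it}$ is cumulative production truncated at $v_t$. The variable $u_{it}$ indicates that node $i$ has no setup and that its production level, truncated at $H_i$, equals $v_t$.

The next proof uses randomized rounding, as in [3]. It combines the standard maximal and monotone couplings [13] and joins local solutions along the tree, in the spirit of [14].

**Lemma 1.** *Every solution of SULS-E is obtained by increasing $x$ in a convex combination of solutions for which $(y,z,u)$ is binary and $(x,y)$ is a plan.*

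**Proof.** By (3) and (4), the numbers $\pi^i_{it}$ form a probability distribution $\nu_i$ on $\{v_{\lambda_i},\dots,v_{\mu_i}\}$, with upper tails $z_{it}$. Starting from $\xi_0=0$, we construct random levels $\xi_i$ with law $\nu_i$, parents before children.

Put $\eta_i=\min\{\xi_{i^-},H_i\}$. Its law has mass $\pi^i_{i^-t}$ at $v_t$ for $\lambda_i\le t\le\mu_i$, and by (3) it is stochastically dominated by $\nu_i$. Remove mass $u_{it}$ at each such $v_t$ from both laws. By (4) and (5), the two remainders are nonnegative and have total mass $y_i$. Their upper tails are still ordered. Matching quantiles therefore couples the remainders so that the level never decreases.

Couple the removed masses identically. Set $\hat y_i=0$ on the removed part and $\hat y_i=1$ on the remainder. This gives a joint law of $(\eta_i,\xi_i,\hat y_i)$ with

$$\xi_i\ge\eta_i,\qquad \xi_i=\eta_i\ \text{ if }\hat y_i=0,\qquad \Pr(\hat y_i=0,\ \xi_i=v_t)=u_{it}.$$

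We draw $(\xi_i,\hat y_i)$ from this law conditionally on $\eta_i$.

Define $\hat x_i=\xi_i-\eta_i$ and $\hat F_{it}=\min\{\xi_i,v_t\}$. Let $\hat z_{it}$ and $\hat u_{it}$ be the indicators of $\{\xi_i\ge v_t\}$ and $\{\hat y_i=0,\xi_i=v_t\}$. Every outcome satisfies (3)–(7), with equality in (7). Induction along the tree gives $\hat X_i\ge\xi_i\ge v_{\lambda_i}$, so $(\hat x,\hat y)$ is a plan. Finally, the expectation of $(\hat y,\hat z,\hat u,\hat F)$ is $(y,z,u,F)$, and $\mathbb E\hat x_i=F_{i\mu_i}-F_{i^-\mu_i}\le x_i$. ∎

**Theorem 1.** *SULS-E projects onto $P$, and $(y,z,u)$ is binary at each of its extreme points. It has $4W$ inequalities and $O(W)$ variables, equations and nonzero coefficients. Moreover, $W\le\min\{n(n+1)/2,\ (m+1)n\}$.*

**Proof.** Given a plan, set $F_{it}=\min\{X_i,v_t\}$, define $z$ by (6) and $z_{i\lambda_i}=1$, and set $u_{it}=(1-y_i)\pi^i_{it}$. For $t\ge1$, $z_{it}$ is the fraction of $[v_{t-1},v_t]$ lying below $X_i$. It is nonincreasing in $t$ and nondecreasing in $X_i$. Since $X_i\ge X_{i^-}$, with equality when $y_i=0$, constraints (3)–(7) hold. The projection is a polyhedron, so it contains $P$.

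Conversely, each unit vector $e_i$ in the $x$-space is a recession direction of $P$, because a plan with $y_i=1$ remains a plan when $x_i$ increases. Lemma 1 thus shows that the projection lies in $P$. These vectors are also recession directions of SULS-E, so Lemma 1 gives the claim on extreme points.

Node $i$ contributes $(q_i-1)+3q_i+1=4q_i$ inequalities and $O(q_i)$ variables, equations and nonzeros. If the nodes are sorted by nondecreasing $D_i$, the $j$th one has $q_i\le n-j+1$. Also, $q_i=1$ at each leaf. These facts give the two bounds on $W$. ∎

## 3. Lower bound for every instance

We first recall the fooling set method and give two families of valid inequalities. We then construct fooling sets within connected parts of the tree. Finally, we show that some collection of disjoint parts accounts for an $\Omega(1/\log^2n)$ share of $W$.

Throughout, $n\ge2$. We write $[a,b]$ for the node set of the path from $a$ to a descendant $b$, and $(a,b]=[a,b]\setminus\{a\}$. The lowest common ancestor of $i$ and $k$ is $i\wedge k$.

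**Fooling systems:** A *fooling system* consists of plans $p_a$ and affine functions $\psi_a\ge0$ on $P$, indexed by a finite set, such that

$$\psi_a(p_a)>0,\qquad \psi_a(p_b)\,\psi_b(p_a)=0\quad(a\ne b),$$

together with a plan, the *anchor*, at which all $\psi_a$ vanish. Its size is the number of indices. The following is the classical fooling set bound [6,16]; see [7] for matrices with fooling sets of size quadratic in the rank. We require an anchor so that systems can be added.

**Lemma 2.** *Every fooling system has size at most $\operatorname{xc}(P)$. In particular, $n\le2\operatorname{xc}(P)$.*

**Proof.** Fix an extended formulation and a lift of each plan. By Farkas' lemma, each $\psi_a$ equals, on the formulation, a nonnegative constant plus a nonnegative combination of its slacks. The anchor forces the constant to be zero. Assign to $a$ a slack that has a positive multiplier in $\psi_a$ and is positive at the lift of $p_a$. If $a\ne b$ received the same slack, both $\psi_a(p_b)$ and $\psi_b(p_a)$ would be positive. The assignment is therefore injective.

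For the second claim, let the anchor produce $H_1$ at the root and have no other setup. For each $i\ne1$, use the function $y_i$ and the plan obtained by adding an unused setup at $i$. This system has size $n-1\ge n/2$. ∎

**Valid inequalities:** For $k\in\mathcal V(i)$, let

$$\psi_{ik}=(D_k-D_{i^-})y_i-x_i+X_k-D_k .$$

At a plan, this equals $X_k-D_k$ if $y_i=0$, and $(X_k-X_i)+(X_{i^-}-D_{i^-})$ if $y_i=1$. Hence $\psi_{ik}\ge0$ on $P$. This is an $(\ell,S)$ inequality [2,10].

Our second function involves two scenarios, as do the simplest mixing inequalities of [4,10]. For $k,l\in\mathcal V(r)$ with $D_k\le D_l$, and $Y\subseteq(r,l]$, let

$$\chi(r,k,l,Y)=\sum_{j\in Y}\big((D_l-D_k)y_j-x_j\big)+(X_k-X_r)+(X_l-D_l).$$

At a plan with no setup in $Y$, the sum vanishes and $\chi\ge0$. At a plan with $\kappa\ge1$ setups in $Y$,

$$\chi=(\kappa-1)(D_l-D_k)+\Big(X_l-X_r-\sum_{j\in Y}x_j\Big)+(X_k-D_k)\ge0 .$$

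Thus $\chi\ge0$ on $P$, and at a plan we have

$$\chi=X_k-X_r\quad\text{if $Y$ contains no setup and }X_l=D_l,\tag{8}$$

$$\chi=X_k-D_k\quad\text{if $(r,l]$ contains exactly one setup, and it lies in }Y.\tag{9}$$

**Pieces of the tree:** A *prescription* $\varphi$ assigns nonnegative levels to some nodes. It defines a plan by

$$X_j=\max\big(\{D_j\}\cup\{\varphi(a):a\text{ is a prescribed ancestor of }j\}\big),$$

where $y_j=1$ exactly when $j$ is prescribed or $X_j>X_{j^-}$.

A *piece* with root $r$ is a set of one of two forms:

- $R=\mathcal V(r)$, with *cap* $C=\infty$;
- $R=\mathcal V(r)\setminus\mathcal V(e)$ for some $e\in\mathcal V(r)\setminus\{r\}$, with *exit* $e$ and cap $C=D_e$.

Let $\bar R$ be $R$ together with its exit, if any. A prescription is *confined* to $R$ if it prescribes only nodes of $R$ and gives no ancestor of the exit a level above $C$. A fooling system is *local* to $R$ if its plans and anchor come from confined prescriptions, and its functions depend only on $X_j$ for $j\in\bar R$ and $y_j$ for $j\in R\setminus\{r\}$. Let $f(R)\ge0$ be the largest size of such a system.

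**Lemma 3.** *If $R_1,\dots,R_p$ are disjoint pieces and none contains the exit of another, then $\sum_gf(R_g)\le\operatorname{xc}(P)$.*

**Proof.** A prescription confined to $R$ has no effect on $X_j$ for $j\notin R$. Indeed, if such a node $j$ has a prescribed ancestor $a\in R$, then $j\in\mathcal V(e)$ and $a$ is an ancestor of $e$. Hence $\varphi(a)\le D_e\le D_j$.

Take a largest local system in each piece. Extend each of its prescriptions by the anchor prescriptions of all other pieces. At the resulting plan, the functions of its own piece keep their values and the functions of all other pieces vanish. The union of the systems is thus a fooling system, anchored by the union of the anchor prescriptions. ∎

**Local constructions:** A *block* is a pair $(I,S)$ of node sets such that the values $D_k$, $k\in S$, are distinct and

$$D_i\le D_k\le H_i\qquad(i\in I,\ k\in S).$$

It is a *block of $R$* if also $I\subseteq R\setminus\{r\}$, $S\subseteq R$, and $D_k\le C$ for all $k\in S$. A sequence of blocks $(I_g,S_g)$ is *separated* if $H_i<D_{i'}$ whenever $i\in I_g$, $i'\in I_{g'}$ and $g<g'$. In that case neither of $i,i'$ is an ancestor of the other, because the intervals $[D_j,H_j]$ are nested along paths.

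**Lemma 4.** *If $(I,S)$ is a block of $R$ and $S\subseteq\mathcal V(i)$ for all $i\in I$, then $f(R)\ge|I|(|S|-1)$.*

**Proof.** Assume $S\ne\emptyset$, so that $I$ lies on a path. The indices are the pairs $(i,k)\in I\times S$ for which $D_k$ is not the smallest value on $S$. Use the function $\psi_{ik}$ and the prescription $\varphi(r)=D_{i^-}$, $\varphi(i)=w$, where $w$ is the value on $S$ immediately below $D_k$.

In this plan, $X_{i^-}=D_{i^-}$, $X_i=w$, and no other node of $I$ has a setup. Hence, for $k'\in S$,

$$\psi_{ik'}=(D_{k'}-w)^+,\qquad \psi_{i'k'}=(w-D_{k'})^+\quad(i'\in I\setminus\{i\}).$$

Thus $\psi_{ik}>0$. The function of $(i',k')$ vanishes if $i'=i$ and $D_{k'}<D_k$, or if $i'\ne i$ and $D_{k'}\ge D_k$. Any two distinct indices fall under one of these cases in at least one order. The anchor prescribes only $\varphi(r)=\min_{k\in S}D_k$. All prescribed levels are at most $C$, so the system is local. ∎

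For $c\in R$, a *branch* of $[r,c]$ is a set $\mathcal V(b)$ with $b\notin[r,c]$ and $b^-\in[r,c]$.

**Lemma 5.** *Let $c\in R$, and let $(I_g,S_g)$, $g=1,\dots,p$, be a separated sequence of blocks of $R$, with all sets nonempty. Put $I=\bigcup_g I_g$ and $S=\bigcup_g S_g$. Suppose that*

1. *$D_c\le D_k$ for all $k\in S$;*
2. *each node of $I$ lies in a branch of $[r,c]$ that is disjoint from $S$;*
3. *either $p=1$, or $H_i\le C$ for all $i\in I$.*

*Then $f(R)\ge\frac12\sum_g|I_g|(|S_g|-1)$.*

**Proof.** We first define the functions. For $i\in I_g$, choose $l(i)\in\mathcal V(i)\cap\bar R$ to minimize $L_i:=D_{l(i)}$ subject to $L_i\ge\max_{k\in S_g}D_k$. If $i$ is an ancestor of the exit, then the exit is a candidate and $L_i\le C$. Otherwise $\mathcal V(i)\subseteq R$, and a node attaining $H_i$ is a candidate. Minimality gives

$$L_i\le L_{i'}\qquad\text{if }i,i'\in I_g\text{ and }l(i')\in\mathcal V(i).\tag{10}$$

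Let $a(i)$ be the first node of $I_g$ on $[r,i]$, and put $Y_i=(r,a(i)]\cup\{i\}$. Split $I_g$ according to whether $a(i)=i$, and let $J_g$ be a part of size at least $|I_g|/2$. Then $i\notin Y_{i'}$ for distinct $i,i'\in J_g$.

The indices are the pairs $(i,k)\in J_g\times S_g$, over all $g$, for which $D_k$ is not the largest value on $S_g$. Their number is at least the claimed bound. Their functions are $\chi_{ik}=\chi(r,k,l(i),Y_i)$.

Next we define the plan of an index $(i,k)$ in block $g$. Let $w$ be the value on $S_g$ immediately above $D_k$, and put

$$A=[r,c]\cup\bigcup_{j\in I_g}[r,j],\qquad \Lambda=\max_{j\in I}L_j .$$

Every $j\in A$ has $D_j\le w$. For each $i'\in I_{g'}$ with $g'>g$, let $b(i')$ be the first node of $[r,i']$ outside $A$. Separation and condition 2 give $a(i')\notin A$, so $b(i')$ exists and lies in $Y_{i'}$.

The subtree $\mathcal V(b(i'))$ is disjoint from $A$. It is disjoint from $S$ by condition 2. It is also disjoint from $\mathcal V(j)$ for each $j\in I_g$: it does not contain $j\in A$, and $j$ is not an ancestor of $i'$. Distinct nodes $b(i')$ have disjoint subtrees, since their parents lie in $A$. Prescribe

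$$\varphi(r)=w,\qquad\varphi(i)=L_i,\qquad\varphi(b(i'))=\Lambda\ \text{ for all these }i'.$$

This prescription is confined. Indeed, $w\le C$; we have $L_i\le C$ if $i$ is an ancestor of the exit; and $\Lambda$ is used only if $p>1$, when $\Lambda\le C$ by condition 3.

In this plan, $X_r=w$, no node of $A\setminus\{r,i\}$ has a setup, and $X_{k'}=\max\{w,D_{k'}\}$ for all $k'\in S$. We evaluate the function of an index $(i',k')$ in three cases.

*Case 1: $i'=i$.* The only setup on $(r,l(i)]$ is at $i$. By (9), $\chi_{ik'}=(w-D_{k'})^+$. This is positive for $k'=k$ and zero for $D_{k'}>D_k$.

*Case 2: $i'\in J_g\setminus\{i\}$.* There is no setup in $Y_{i'}\subseteq A\setminus\{r,i\}$. The only possible prescribed ancestors of $l(i')$ are $r$ and $i$, so (10) gives $X_{l(i')}=L_{i'}$. By (8), $\chi_{i'k'}=(D_{k'}-w)^+$, which is zero for $D_{k'}\le D_k$.

*Case 3: $i'\in J_{g'}$ with $g'>g$.* The only setup on $(r,l(i')]$ is at $b(i')\in Y_{i'}$. Since $D_{k'}\ge D_{i'}>H_i\ge w$, (9) gives $\chi_{i'k'}=0$.

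For any two distinct indices, these cases give a zero in at least one order.

It remains to give an anchor. If $p=1$, prescribe only $\varphi(r)=\max_{k\in S}D_k$. All functions then vanish by (8). If $p>1$, prescribe $\varphi(r)=\min_{k\in S}D_k$, and level $\Lambda$ at the root of every branch that meets $I$. All functions then vanish by (9). Both prescriptions are confined. ∎

The next lemma combines the two constructions.

**Lemma 6.** *Let $(I_g,S_g)$ be any separated sequence of blocks, $R$ a piece, and $c\in R$. Let $N(R,c)$ count the pairs $(i,k)\in\bigcup_g(I_g\times S_g)$ with*

$$i,k\in R,\qquad i\wedge k\in[r,c],\qquad D_c\le D_k\le C.$$

*Then $N(R,c)\le24f(R)+7|R|$.*

**Proof.** At most $|R|$ of the pairs have $i=r$. Intersect each $I_g$ with $R\setminus\{r\}$ and each $S_g$ with $\{k\in R:D_c\le D_k\le C\}$. This gives blocks of $R$ that contain all other counted pairs.

Consider the pairs with $i\in(r,c]$, if there are any. By separation, they belong to a single block $g$. Put $I=I_g\cap(r,c]$ and $S=S_g$. Choose $c'\in I$ so that at least half of the nodes of $I$ are its ancestors and at least half are its descendants.

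If $\mathcal V(c')$ contains at least half of $S$, apply Lemma 4 to $(I\cap[r,c'],\,S\cap\mathcal V(c'))$. Otherwise, apply Lemma 5 to the single block $(I\cap\mathcal V(c'),\,S\setminus\mathcal V(c'))$ and the path from $r$ to the parent of $c'$. In both cases $f(R)\ge\frac14|I|(\frac12|S|-1)$. The number of these pairs is therefore at most $|I||S|\le8f(R)+2|R|$.

In each of the remaining $N'$ pairs, $i$ lies in a branch of $[r,c]$ that does not contain $k$. Color each branch red independently with probability $1/2$. Keep the nodes of $I_g$ inside red branches and the nodes of $S_g$ outside red branches. Each of the $N'$ pairs survives with probability at least $1/4$. Some coloring thus gives blocks $(I'_g,S'_g)$ with $\sum_g|I'_g||S'_g|\ge N'/4$.

Discard the blocks in which either set is empty. If $i$ belongs to $I'_g$ for a block before the last one, and $(i',k')$ is a pair of the last block, then $H_i<D_{i'}\le D_{k'}\le C$. Lemma 5 therefore applies to the last block alone, and also to all earlier blocks together. Hence $\sum_g|I'_g|(|S'_g|-1)\le4f(R)$. The sets $I'_g$ are disjoint, so $N'\le16f(R)+4|R|$. Adding the three counts proves the lemma. ∎

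**Lemma 7.** *Every separated sequence of blocks satisfies*

$$\sum_g|I_g||S_g|\le76(1+\log n)\operatorname{xc}(P).$$

**Proof.** We delete the nodes of the tree in rounds, starting from the piece $\mathcal V$. In each round, one node $c$ is deleted from every remaining component $R$, as follows.

- If $R$ has no exit, $c$ is a centroid of $R$. Every component of $R\setminus\{c\}$ then has at most $|R|/2$ nodes.
- If $R$ has exit $e$, $c$ is the last node of $[r,e^-]$ with $|\mathcal V(r)\setminus\mathcal V(c)|\le|R|/2$.

The new components are again pieces. The one above $c$, if any, has exit $c$. A component below $c$ has exit $e$ if its root is an ancestor of $e$, and has no exit otherwise. In particular, every exit is a previously deleted node, so Lemma 3 applies to the pieces of each round.

Under the second rule, the choice of $c$ ensures that every new piece with an exit has at most $|R|/2$ nodes. Sizes therefore halve at least once in every two rounds, and there are at most $2(1+\log n)$ rounds.

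We claim that each $(i,k)\in I_g\times S_g$ is counted by $N(R,c)$ for some deletion. Put $a=i\wedge k$ and

$$E=\{j\in\mathcal V(a):D_j\le D_k\}.$$

This set is connected and contains $a$, $i$ and $k$. Consider the first round in which a node $c\in E$ is deleted. At the start of that round, $E$ lies in a single piece $R$. Thus $i,k\in R$, $a\in[r,c]$ and $D_c\le D_k$. If $R$ has an exit $e$, then $e\in\mathcal V(c)\subseteq\mathcal V(a)$. Since $e$ was deleted earlier, $e\notin E$, and so $C=D_e>D_k$. This proves the claim.

By Lemmas 6, 3 and 2, the numbers $N(R,c)$ in one round sum to at most $24\operatorname{xc}(P)+7n\le38\operatorname{xc}(P)$. Summing over the rounds completes the proof. ∎

**Theorem 2.** *For every scenario tree with $n\ge2$ nodes and all nonnegative demands,*

$$\operatorname{xc}(P)\ge\frac{W}{2128(1+\log n)^2}.$$

**Proof.** For each node $i$, let $h\ge0$ be the integer with $2^{h+1}-1\le q_i<2^{h+2}-1$. The integer interval $[\lambda_i,\mu_i]$ contains a set

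$$\{g2^h,\dots,(g+1)2^h-1\}$$

for some integer $g$. Choose one such $g$ and put $i$ in the set $I_{hg}$. For each nonempty $I_{hg}$, let $S_{hg}$ contain one node of cumulative demand $v_t$ for each $t$ in the displayed set. Then $(I_{hg},S_{hg})$ is a block. Since $q_i<4\cdot2^h$ for $i\in I_{hg}$,

$$W\le4\sum_{h,g}|I_{hg}||S_{hg}|.$$

The same bound on $q_i$ gives $(g-3)2^h\le\lambda_i\le\mu_i<(g+4)2^h$. Consequently, the blocks with a given $h$ and a given residue of $g$ modulo 7 form a separated sequence. As $q_i\le n$, at most $\log(n+1)\le1+\log n$ values of $h$ occur. Applying Lemma 7 to each sequence gives $W\le4\cdot7\cdot76\,(1+\log n)^2\operatorname{xc}(P)$. ∎

**Remark.** Requiring exactness only for nonnegative costs saves at most $3n$ inequalities. Suppose that a cost-independent formulation, with projected variables $(x',y')$, gives the optimal value of SULS for all $\alpha,\beta\ge0$ and zero holding costs. Its projection then has the same dominant as $P$. The set $P$ is closed under increasing $x$, and under increasing $y$ within the unit cube. Adding $x\ge x'$ and $y'\le y\le\mathbf 1$ therefore gives an extended formulation of $P$.

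## 4. Extended formulation for SULS with backlogging

Suppose that a backlog $\rho_i\ge0$ is allowed at the nodes of a set $B\subseteq\mathcal V$, with $\rho_i=0$ elsewhere. The balance equation becomes

$$s_{i^-}-\rho_{i^-}+x_i=d_i+s_i-\rho_i,$$

so that $s_i=X_i-D_i+\rho_i$. Let $P_B$ be the closed convex hull of the feasible triples $(x,y,\rho)$.

Keep $\mu_i$ as before, and define $\theta_i$ by $v_{\theta_i}=D_i$. Redefine $\lambda_i$ by

$$v_{\lambda_i}=\max\big(\{0\}\cup\{D_j:j\in[1,i]\setminus B\}\big).$$

The intervals $[\lambda_i,\mu_i]$ are still nested along paths, and $\lambda_i\le\theta_i\le\mu_i$. Put $W_B=\sum_i(\mu_i-\lambda_i+1)$. The formulation SULS-EB consists of (3)–(7) with these ranges, together with

$$\rho_i\ge D_i-F_{i\theta_i},\qquad i\in B.\tag{11}$$

**Theorem 3.** *SULS-EB projects onto $P_B$, and $(y,z,u)$ is binary at each of its extreme points. Moreover,*

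$$\operatorname{xc}(P)\le\operatorname{xc}(P_B)\le4W_B+|B|=O(n^2).$$

*If $B$ contains no leaf, then $W_B\le(m+1)n$.*

**Proof.** Every feasible triple has $X_i\ge v_{\lambda_i}$ and $\rho_i\ge D_i-\min\{X_i,D_i\}$. The lift in the proof of Theorem 1 therefore satisfies SULS-EB.

Conversely, apply the construction of Lemma 1 to a solution of SULS-EB, and set $\hat\rho_i=(D_i-\xi_i)^+$. This is zero for $i\notin B$. Since $\hat X_i\ge\xi_i$, every outcome is a feasible triple. It satisfies (11) with equality, so $\mathbb E\hat\rho_i\le\rho_i$. Increases in $x$, and in $\rho_i$ for $i\in B$, are recession directions of both $P_B$ and SULS-EB. The claims on the projection and the extreme points follow.

If $\rho=0$, all outcomes of positive probability have $\hat\rho=0$. Hence the face $\rho=0$ of $P_B$ is $P$, which gives $\operatorname{xc}(P)\le\operatorname{xc}(P_B)$. Finally, each node contributes at most $n+1$ to $W_B$, and a leaf outside $B$ contributes 1. ∎

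## 5. Special cases with tight bounds

We do not know whether the factor $\log^2n$ in Theorem 2 can be removed in general. In this section we remove it in two settings.

**A fixed number of periods:** Here $\operatorname{xc}(P)=\Theta(W)$ for every instance.

**Theorem 4.** *For every $T$-period tree with $n\ge2$ and all nonnegative demands, $\operatorname{xc}(P)\ge W/(2T^2)$.*

**Proof.** Choose one representative node for each value of cumulative demand. There are $W-n$ pairs $(i,k)$ with $k$ a representative and $D_i<D_k\le H_i$. At most $(T-1)n$ of them have $k\in\mathcal V(i)$. In every other pair, $i$ and $k$ descend from different children of $r=i\wedge k$. Classify these other pairs by the periods of $r$ and $i$. There are at most $T(T-1)/2$ classes, and we show that each has at most $4\operatorname{xc}(P)$ pairs.

Fix a class and a node $r$ in its first period, and consider the pairs of the class with $i\wedge k=r$. As in Lemma 6, we can color some children of $r$ red so that at least a quarter of these pairs have $i$ under a red child and $k$ under a child that is not red. Keep only those pairs.

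For a kept pair $(i,k)$, use $\chi_{ik}=\chi(r,k,l(i),(r,i])$, where $l(i)\in\mathcal V(i)$ attains $H_i$. Let $w$ be the largest cumulative demand below $D_k$, so that $D_i\le w<H_i$. Prescribe $\varphi(r)=w$. For each $i'\ne i$ that is the first entry of a kept pair, prescribe level $H_r$ at the first node of $[r,i']$ outside $[r,i]$. This node exists and its subtree is disjoint from $\mathcal V(i)$, because $i$ and $i'$ belong to the same period. It also lies under a red child.

At this plan, (8) and (9) give the following values for kept pairs:

$$\chi_{ik'}=(D_{k'}-w)^+,\qquad\chi_{i'k'}=(w-D_{k'})^+\quad(i'\ne i).$$

The fooling property follows as in Lemma 4. By (9), prescribing $H_r$ at every red child gives an anchor. Thus $f(\mathcal V(r))$ is at least the number of kept pairs.

The subtrees $\mathcal V(r)$ with $r$ in one period are disjoint, so Lemma 3 gives the bound for the class. Using Lemma 2, we conclude that $W\le Tn+2T(T-1)\operatorname{xc}(P)\le2T^2\operatorname{xc}(P)$. ∎

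**Worst-case demands on a given tree:** Here only $n$ and $m$ matter, whatever the depth and shape of the tree.

**Theorem 5.** *Every scenario tree with $n\ge2$ nodes, $m$ of them non-leaves, admits positive integer demands with all $D_i\le n$ such that*

$$\operatorname{xc}(P)\ge m(n-2)/684.$$

*Consequently, the maximum of $\operatorname{xc}(P)$ over all demands on this tree is $\Theta(mn)$. The same holds for $\operatorname{xc}(P_B)$ whenever $B$ contains no leaf.*

**Proof.** For $n=2$, the claims follow from Lemma 2 and Theorems 1 and 3, so assume $n\ge3$. Let $I$ consist of the first $\lceil m/3\rceil$ non-leaf nodes in order of period. This set is closed under taking ancestors. Choose a leaf below each node of $I$, and let $Z$ be the set of chosen leaves. Put $S=\mathcal V\setminus(I\cup Z)$. Since $m\le n-1$,

$$|S|\ge n-2\lceil m/3\rceil\ge(n-2)/3 .$$

List the nodes of $I$, then $S$, then $Z$, each set in order of period. Let $D_j$ be the position of $j$ in this list. Parents precede their children, so the demands are positive integers. Moreover, $(I,S)$ is a block.

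The nodes of $I$ whose subtrees contain more than half of $S$ form a path $[1,c]$. If $i\in I$ is on this path, then $i\wedge k\in[1,c]$ for all $k\in S$. If $i\in I$ is off the path, the root of its branch belongs to $I\setminus[1,c]$. That branch contains at most half of $S$, so $i\wedge k\in[1,c]$ for at least half of the nodes $k\in S$. Also, $D_c\le D_k$ for all $k\in S$. Lemma 6 with $R=\mathcal V$ and Lemma 2 now give

$$\frac{m(n-2)}{18}\le\frac{|I||S|}{2}\le N(\mathcal V,c)\le24\operatorname{xc}(P)+7n\le38\operatorname{xc}(P).$$

This proves the lower bound. Theorems 1 and 3 give the matching upper bounds and the statement for $P_B$. ∎
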